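# DP-SEED: Starting Mean Shift at the Data under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift is normally started at the data points, but data points cannot be released privately. We ask how close a private initialization can come to this practice. Our procedure, DP-SEED, draws a Poisson(λ) number of kernel-jittered copies of each record and deletes some copies according to their mean-shift weights. We prove that the entire surviving set is (ε, δ)-differentially private, for every kernel on every space, with no composition over the copies. A copy is never deleted if its largest weight is at most 1/t, where t is of order (L log L)/ε + λL/ε² and L = log(8/δ). This crowd size depends on neither the sample size nor the dimension. For the Gaussian kernel, records with O(t) neighbors within one bandwidth account for only a small fraction of deletions. A lower bound shows that t is the best dimension-free crowd size, apart from the factor log L in its first term. Finally, no other privacy mechanism is needed for mode estimation. Noiseless ascent on the released points attains the minimax rate up to a power of L, for any number of starts and iterations.

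## 1 Introduction

The modes of a density locate the subpopulations in a sample, and mean shift (Fukunaga and Hostetler (1975); Cheng (1995)) is the standard way to find them. It is a local method, so it needs a start in the basin of each mode. Starting at the data provides one without any search over the ambient space.

With sensitive data this step is problematic. The DP-GRAMS algorithm of Anonymous (2026) starts at a random subsample of the records, optionally discards starts of low density, and adds noise to each later update. Its privacy theorem treats the start as given. Yet an isolated record is almost a fixed point of mean shift, so a run started there can disclose it. The later treatment of DP-GRAMS by Bhattacharjee and Auddy (2026) does not start at the data. It selects starts from a public grid, whose size is exponential in the dimension, and divides a privacy budget among them. This leaves a question: *can one subsample the data, filter the subsample, and obtain order n starts for a single privacy budget, in any dimension?*

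Some perturbation is unavoidable. A private mechanism that outputs only records can output a record that occurs once with probability at most δ. We show that jitter from the kernel itself is enough. With L = log(8/δ), our filter keeps every jittered copy whose mean-shift weights are all at most 1/t, where

$$t\asymp \frac{L\log L}{\varepsilon}+\frac{\lambda L}{\varepsilon^2}$$

and λ is the mean number of copies per record. We prove that the release is private (Theorem 4.1) and that little is deleted, in any dimension (Theorem 4.2). We also prove that the crowd size t is optimal up to the factor log L (Theorem 4.3).

The released points can then replace the data. For a density with three continuous derivatives, ordinary mean shift run on them estimates each mode with squared error of order

$$n^{-4/(d+6)}+\Big(\frac{L}{n^2\varepsilon^2}\Big)^{2/(d+3)}.$$

This is the DP-GRAMS rate without its factors of log n, and it requires no clipping, gradient noise or correlation across starts. Theorem 4.4 gives the corresponding improvement on Bhattacharjee and Auddy (2026) for every smoothness β > 2.

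To our knowledge, no earlier result releases a kernel resample of unrestricted size from local crowds whose size is free of n and d. Three lines of work are closest.

- **Filtered synthetic records.** Bindschaedler et al. (2017) generate a record from a real seed and release it if enough other records could plausibly have generated it. Our filter follows this idea. Their guarantee is per record, so composing it over n records requires crowds of order at least √n. Recent accounting for samplers built on empirical denoisers also composes over outputs (Cheng et al. (2026)).
- **Sampling and thresholding.** Subsampling followed by suppression of small cells is private (Li et al. (2012); Cormode and Bharadwaj (2022)), and Gehrke et al. (2012) combine this with jitter. These methods use a partition fixed in advance. Amplification by shuffling (Feldman et al. (2021)) needs no partition, but requires the kernels of all possible records to be comparable. We need neither condition.
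- **Private densities and samples.** Hall et al. (2013) release a kernel density estimate with Gaussian process noise, which leaves starts to be found. Private sampling (Raskhodnikova et al. (2021); Zare Moayedi et al. (2026)) targets a population law from a given family, whereas we target the kernel mixture of an arbitrary dataset.

**Organization.** Section 2 fixes notation, Section 3 describes DP-SEED, and Section 4 states its guarantees. Section 5 lists what remains open. The proofs are in the supplement. We report no experiments.

## 2 Background

### 2.1 Kernels and Mean Shift

A *kernel* assigns to each possible record x a probability density $k_x$ with respect to a fixed σ-finite measure on a standard Borel space. The *Gaussian kernel* is $k_x(y)=\varphi_h(y-x)$, where $\varphi_h$ is the density of $\mathcal N(0,h^2I_d)$. For a dataset $S=\{X_1,\dots,X_n\}$, put

$$F_S(y)=\sum_i k_{X_i}(y),\qquad w_i(y)=\frac{k_{X_i}(y)}{F_S(y)}.$$

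In the Gaussian case $F_S/n$ is the kernel density estimator, and the mean-shift update is

$$m(y)=\sum_i w_i(y)X_i=y+h^2\nabla\log F_S(y).$$

### 2.2 The Smoothed Bootstrap

Give each record $X_i$ an independent Poisson(λ) number of *copies*, drawn independently from $k_{X_i}$. We call the unlabeled multiset of copies the *smoothed bootstrap at rate λ* (compare Silverman and Young (1987)). It is a Poisson process with intensity $\lambda F_S$. The rate λ > 0 plays the role of the subsampling fraction in DP-GRAMS, but it may exceed one.

### 2.3 Differential Privacy

**Definition 2.1.** A mechanism $\mathcal A$ is (ε, δ)-differentially private if

$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$

for all events E and all S, S′ that differ by adding or removing one record.

Throughout, ε ∈ (0, 1] and δ ∈ (0, 1). Running a mechanism with parameters (ε/2, δ/3) gives (ε, δ)-privacy under replacement of a record. We use two standard facts (Dwork and Roth (2014)). Post-processing preserves privacy, and datasets that differ by at most g additions or removals satisfy

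$$\Pr[\mathcal A(S)\in E]\le e^{g\varepsilon}\big(\Pr[\mathcal A(S')\in E]+g\delta\big).\tag{1}$$

## 3 DP-SEED Algorithm

> **Algorithm 1: DP-SEED**
>
> **Input:** data S, kernel $(k_x)$, rate λ, privacy parameters (ε, δ).
>
> 1. Draw the smoothed bootstrap of S at rate λ.
> 2. Keep each copy y independently with probability $\Lambda_S(y)/(\lambda F_S(y))$, where $\Lambda_S$ is defined in (2).
>
> **Output:** the unlabeled multiset Π of kept copies.

**Counting the Crowd.** At a level θ > 0, the soft number of records that could have produced y is

$$N_S(y,\theta)=\sum_i\min\{k_{X_i}(y)/\theta,\ 1\}.$$

Capping weights in this way is familiar from smooth boosting (Servedio (2003)).

**The Ramp.** Put $L=\log(8/\delta)$, $s=5L/\varepsilon$ and $u_0=2+\log(2L)$. For v ≥ 0 define

$$\psi(u)=\begin{cases}\exp(1-e^{-u}),&u\le0,\\(1+u/2)^2,&u\ge0,\end{cases}\qquad R(v)=L\min\{v,1\}\,\psi(v/s-u_0),$$

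and let $M(v)=\min\{\lambda v,R(v)\}$. One can read M(v) as the mean number of copies that a crowd of size v may release. It rises slowly enough that Poisson counts with means M(v) and M(v+1) are hard to distinguish. Ramps of this kind appear in partition selection (Desfontaines et al. (2022)), and Poisson noise appears in private counting (Ghazi et al. (2020)).

**The Filter.** Define

$$\Lambda_S(y)=\sup_{\theta>0}\ \theta\,M\big(N_S(y,\theta)\big).\tag{2}$$

Since $\theta N_S(y,\theta)\le F_S(y)$, we have $\Lambda_S\le\lambda F_S$. Step 2 is therefore well defined, and Π is a Poisson process with intensity $\Lambda_S$.

The supremum makes $\Lambda_S$ increasing in S. By contrast, under a cutoff on the largest weight, one new record could switch off the copies of many others. The supremum also lets us charge the privacy loss at each location y to $k_x(y)$, where x is the new record. This charge integrates to one, which is why neither n nor d enters.

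**Crowd Size.** The guarantees are stated in terms of

$$t=\max\Big\{\frac{10\,(2+\log(2L))\,L}{\varepsilon},\ \frac{400\,\lambda L}{\varepsilon^2}\Big\}.\tag{3}$$

The constants are not optimized.

**Computation.** Each copy requires n kernel evaluations, as one mean-shift step does, and a maximization in one variable. One may restrict θ to integer powers of two, of which only finitely many need inspection. The privacy proof is then unchanged. Theorem 4.2 holds with 2t in place of t, because rounding θ up at most halves $N_S$.

## 4 Theory

### 4.1 Privacy and Utility Guarantees

**Theorem 4.1 (Privacy of DP-SEED).** *For every kernel and every λ > 0, the output Π of Algorithm 1 is (ε, δ)-differentially private.*

No assumption is made on the data. The kernel may be any generator of synthetic records from a seed, provided its densities can be evaluated.

**Theorem 4.2 (What the filter keeps).**

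*(a) For every kernel, a copy at y is kept with probability one if $\max_i w_i(y)\le1/t$.*

*(b) Take the Gaussian kernel, ρ > 0 and η ∈ (0, 1). Call a record crowded if at least*

$$t\,\exp\Big(\frac{\rho^2+\rho}{2}+\rho\sqrt{2\log(1/\eta)}\Big)$$

*records lie within distance ρh of it. If $n_0$ records are not crowded, the expected number of deleted copies is at most $\lambda(\eta n+n_0)$.*

*(c) For the Gaussian kernel and η ∈ (0, 1), an unfiltered copy Y of $X_i$ satisfies $\|m(Y)-X_i\|\le4h\sqrt{\log(n/\eta)}$ with probability at least 1 − η.*

Suppose, for example, that the data can be split into Q sets of diameter at most h. The algorithm need not know these sets. By (b), the expected number of deletions, divided by λn, is at most

$$\eta+\frac{Qt}{n}\,e^{1+\sqrt{2\log(1/\eta)}}.$$

Thus almost the whole smoothed bootstrap is released whenever Qt = o(n), whatever the ambient dimension.

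Part (c) explains why copies are sensible starts although the jitter has norm about $h\sqrt d$. One exact mean-shift step returns a copy to within a dimension-free distance of its parent. Any such step on the raw data would need its own privacy accounting.

### 4.2 Optimality of the Crowd Size

Take ρ = 2 and η = 1/100 in Theorem 4.2(b). On a dataset of N points with diameter at most 2h, DP-SEED then loses at most 1% of the copies in expectation once N ≥ Ct, for a universal constant C. No private mechanism can do much better in all dimensions.

**Theorem 4.3 (Lower bound).** *There are universal constants c, C > 0 for which the following holds. Let λN ≥ C and $\delta\le\min\{c,N^{-2}\}$. Suppose that in every dimension there is an (ε, δ)-differentially private mechanism, with finite multisets as outputs, that has this property: on each dataset of N points with diameter at most 2h, its output can be coupled to be a sub-multiset of the Gaussian smoothed bootstrap at rate λ, missing at most λN/100 copies in expectation. Then*

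$$N\ge c\Big(\frac L\varepsilon+\frac{\lambda L}{\varepsilon^2}\Big).$$

So (3) is optimal up to a constant when λ ≥ ε log L, and up to a factor O(log L) otherwise. In the first regime, a crowd of N records supports order $N^2\varepsilon^2/L$ private starts and no more.

### 4.3 Mode Estimation

We now fix the dimension and estimate modes from Π alone. The sample size n is public, and ε and δ may depend on it.

**Assumption 1 (Model).** *The records are i.i.d. with density p on $\mathbb R^d$. Near each of the points $\mu_1,\dots,\mu_J$, the density is β-Hölder for some β > 2. Moreover $\nabla p(\mu_j)=0$, $\nabla^2p(\mu_j)\prec0$ and $p(\mu_j)>p_*$, for a known constant $p_*>0$.*

**Assumption 2 (Tuning).** *Algorithm 1 uses the Gaussian kernel with*

$$h=\max\Big\{n^{-\frac1{2\beta+d}},\ \Big(\frac L{n^2\varepsilon^2}\Big)^{\frac1{2\beta+2d}}\Big\},\qquad\lambda=\min\Big\{1,\ \frac{p_*nh^d\varepsilon^2}{400L}\Big\},$$

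*and $h^\beta\sqrt L\log L\to0$ as n → ∞.*

Let q = ⌈(β − 1)/2⌉, and let $c_1,\dots,c_q$ solve the Vandermonde system $\sum_a c_a(1+a)^l=\mathbf 1\{l=0\}$ for 0 ≤ l < q. Put $K_h=\sum_a c_a\varphi_{h\sqrt a}$ and consider the iteration

$$x\leftarrow x+h^2\nabla\log\tilde p(x),\qquad\tilde p(x)=\frac1{\lambda n}\sum_{Y\in\Pi}K_h(x-Y).\tag{4}$$

For β ≤ 3 we have $K_h=\varphi_h$, and (4) is ordinary mean shift on Π. In every case it is post-processing, so starts and iterations cost no privacy.

**Theorem 4.4 (Recovery of all modes).** *Under Assumptions 1 and 2 there are constants r, c, C > 0 and, for large n, an event $\mathcal G$ of probability at least $1-C\exp(-ch^{-2(\beta-2)})$ with the following properties. On $\mathcal G$, for each j, the ball $\overline B(\mu_j,r)$ contains a point of Π, and (4) converges from every point of this ball to the same limit $\hat\mu_j$. Moreover,*

$$\mathbb E\big[\|\hat\mu_j-\mu_j\|^2\mathbf 1_{\mathcal G}\big]\le C\Big\{n^{-\frac{2(\beta-1)}{2\beta+d}}+\Big(\frac L{n^2\varepsilon^2}\Big)^{\frac{\beta-1}{\beta+d}}\Big\}.$$

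Bhattacharjee and Auddy (2026) obtain this bound with (log n)/n in place of 1/n and polylog(n, δ) in place of L. Their minimax lower bound, for δ = o(1/n), is the displayed rate with L replaced by 1. In fixed dimension other one-shot mechanisms may reach similar rates. The point of Theorem 4.4 is that the initialization alone does so.

## 5 Conclusion

Mean shift can be started privately at the data, once the starts are jittered by the kernel and filtered by local crowd size. The filtered starts are also accurate enough to replace the data for mode estimation. We do not know whether the factor log L in (3) can be removed. Our lower bound uses large dimensions, so smaller crowds may suffice when d is small. Finally, the constants in Theorem 4.4 depend on d, and that theorem does not exclude spurious limits from starts outside the balls around the modes.

## References

Anonymous (2026). DP-GRAMS: Differentially private gradient ascent-based mean shift for mode estimation. Submitted to AISTATS 2026.

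Bhattacharjee, A. and Auddy, A. (2026). Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675.

Bindschaedler, V., Shokri, R., and Gunter, C. A. (2017). Plausible deniability for privacy-preserving data synthesis. *Proc. VLDB Endowment*, 10(5).

Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Cheng, W., Kim, D., and Park, M. (2026). Privacy accounting for empirical denoisers. arXiv:2610.27710.

Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 17(8).

Cormode, G. and Bharadwaj, A. (2022). Sample-and-threshold differential privacy: Histograms and applications. *AISTATS*.

Desfontaines, D., Voss, J., Gipson, B., and Mandayam, C. (2022). Differentially private partition selection. *PoPETs*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4).

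Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Feldman, V., McMillan, A., and Talwar, K. (2021). Hiding among the clones. *FOCS*.

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Information Theory*, 21(1).

Gehrke, J., Hay, M., Lui, E., and Pass, R. (2012). Crowd-blending privacy. *CRYPTO*.

Ghazi, B., Kumar, R., Manurangsi, P., and Pagh, R. (2020). Private counting from anonymous messages. *ICML*.

Hall, R., Rinaldo, A., and Wasserman, L. (2013). Differential privacy for functions and functional data. *JMLR*, 14.

Li, N., Qardaji, W., and Su, D. (2012). On sampling, anonymization, and differential privacy. *ASIACCS*.

Raskhodnikova, S., Sivakumar, S., Smith, A., and Swanberg, M. (2021). Differentially private sampling from distributions. *NeurIPS*.

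Servedio, R. A. (2003). Smooth boosting and learning with malicious noise. *JMLR*, 4.

Silverman, B. W. and Young, G. A. (1987). The bootstrap: To smooth or not to smooth? *Biometrika*, 74(3).

Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2).

Zare Moayedi, R., Yassaee, M. H., and Ebrahimi, J. B. (2026). Optimal private Gaussian multi-sampling. arXiv:2611.30146.

# Supplement

## A Proof of Theorem 4.1

Note that L > 2 and s > 10. Put α = s/2, so that (α − 1)ε ≥ 2L. For a, a′ > 0 let

$$D(a,a')=a^\alpha a'^{\,1-\alpha}-\alpha a+(\alpha-1)a',$$

and set D(0, 0) = 0. The function D is homogeneous of degree one and vanishes on the diagonal. Differentiation shows that both D(a, a′) and D(a′, a) are nonincreasing in a on (0, a′].

**Lemma A.1.** *The function M is continuous, nondecreasing, and positive on (0, ∞). Moreover:*

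1. *M(v) = λv for v ≥ t.*
2. *M is (δ/4)-Lipschitz on [0, 2s].*
3. *For v ≥ s and b ∈ [0, 1], both $D(M(v+b),M(v))$ and $D(M(v),M(v+b))$ are at most $Lb^2$.*

*Proof.* The first sentence is immediate from the definition.

(1) We have $t=\max\{2u_0s,\ 16\lambda s^2/L\}$. For v ≥ t it follows that $v/s-u_0\ge v/(2s)$. Hence $R(v)\ge Lv^2/(16s^2)\ge\lambda v$.

(2) For v ≤ 2s, the argument $u=v/s-u_0$ satisfies $e^{-u}\ge2L$. Thus $\psi(u)\le e^{1-2L}$ and $\psi'(u)\le2Le^{1-2L}$. Using $Le^{1-L}\le1$, we find that both R′(v) and R(v)/v are at most

$$Le^{1-2L}(1+2L/s)\le1.4\,e^{-L}<\delta/4.$$

If λ > δ/4, then M = R on [0, 2s]. Otherwise M is the minimum of two (δ/4)-Lipschitz functions there.

(3) Let σ(a) = 1 + log(1/a) for a ≤ 1, and $\sigma(a)=a^{-1/2}$ for a ≥ 1. This function is decreasing, and ψ′ = ψσ(ψ). We claim that for almost every v ≥ s,

$$M'(v)/M(v)\le\sigma\big(M(v)/L\big)/s.\tag{5}$$

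On the branch M = R this is an equality. For the branch M(v) = λv, observe that $M(v)\le R(v)\le L(v/s)^2$ when v ≥ s, because $u_0\ge1$. Therefore

$$M'/M=1/v=\sigma\big((v/s)^2\big)/s\le\sigma(M/L)/s.$$

Now put a = M(v)/L and z = log(M(v+b)/M(v)). By (5) and monotonicity, 0 ≤ αz ≤ bσ(a)/2. The inequality $e^x-1\ge x$ gives

$$D(M(v+b),M(v))\le M(v)\,(e^{\alpha z}-1-\alpha z),$$

$$D(M(v),M(v+b))\le M(v)\,e^z(e^{-\alpha z}-1+\alpha z).$$

Both right-hand sides are at most

$$\tfrac12M(v)(\alpha z)^2e^{\alpha z}\le Lb^2\cdot\tfrac18\,a\,\sigma(a)^2e^{\sigma(a)/2}.$$

For a ≥ 1, the factor multiplying $Lb^2$ is at most $e^{1/2}/8$. For a ≤ 1 we have $a=e^{1-\sigma(a)}$, so this factor is at most $\sup_{x>0}x^2e^{1-x/2}/8=2/e$. ∎

**Pointwise comparison.** Let S′ be S with a record x added, and fix y. If $F_{S'}(y)=0$, both intensities vanish at y.

Otherwise the supremum defining $\Lambda_{S'}(y)$ is attained. Indeed, the function being maximized is continuous and tends to zero as θ → 0. For $\theta\ge F:=F_{S'}(y)$ it equals $F\min\{\lambda,L\psi(F/(\theta s)-u_0)\}$, which is nonincreasing in θ.

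Let θ be a maximizer, and put $v=N_S(y,\theta)$ and $b=\min\{k_x(y)/\theta,1\}$. Then

$$\theta M(v)\le\Lambda_S(y)\le\Lambda_{S'}(y)=\theta M(v+b),\qquad\theta b\le k_x(y).\tag{6}$$

Define the measurable set

$$A=\{y:\Lambda_{S'}(y)-\Lambda_S(y)\le\tfrac\delta4k_x(y)\}.$$

If v < s, then (6) and Lemma A.1(2) put y in A. So for y ∉ A we have v ≥ s, and both intensities are positive. By (6), the monotonicity and homogeneity of D, and Lemma A.1(3),

$$\max\big\{D(\Lambda_{S'}(y),\Lambda_S(y)),\ D(\Lambda_S(y),\Lambda_{S'}(y))\big\}\le\theta Lb^2\le Lk_x(y)\qquad(y\notin A).\tag{7}$$

**Comparison of the processes.** Write $P_f$ for the law of the Poisson process with integrable intensity f. If f and g vanish on the same set, then

$$\frac{dP_f}{dP_g}(\Pi)=e^{\int(g-f)}\prod_{y\in\Pi}\frac{f(y)}{g(y)},\qquad\text{so}\qquad\mathbb E_{P_g}\Big(\frac{dP_f}{dP_g}\Big)^\alpha=\exp\int D(f,g).$$

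Let Γ equal $\Lambda_S$ on A and $\Lambda_{S'}$ off A. Take (f, g) to be $(\Gamma,\Lambda_S)$ or $(\Lambda_S,\Gamma)$. By (7) and $\int k_x=1$, the moment above is at most $e^L$. Markov's inequality gives

$$P_f\big(dP_f/dP_g>e^\varepsilon\big)\le e^{L-(\alpha-1)\varepsilon}\le e^{-L}=\delta/8.$$

Hence $P_f(E)\le e^\varepsilon P_g(E)+\delta/8$ for every event E.

Finally, $\Lambda_{S'}-\Gamma$ is nonnegative and has integral at most δ/4. By superposition, $P_\Gamma$ and $P_{\Lambda_{S'}}$ are within δ/4 in total variation. Both privacy inequalities follow, with additive term at most δ/8 + eδ/4 < δ. ∎

## B Proof of Theorem 4.2

Write $k_i=k_{X_i}$. By Lemma A.1(1),

$$N_S(y,\theta)\ge t\quad\Longrightarrow\quad\Lambda_S(y)\ge\lambda\sum_i\min\{k_i(y),\theta\}.\tag{8}$$

**(a)** Take $\theta=\max_ik_i(y)$. Then $N_S(y,\theta)=1/\max_iw_i(y)\ge t$, and (8) gives $\Lambda_S(y)=\lambda F_S(y)$.

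**(b)** Let $E_i=\{y:N_S(y,k_i(y))\ge t\}$. If y lies in some $E_i$, apply (8) with $\theta=\max\{k_i(y):y\in E_i\}$. This shows that $\Lambda_S\ge\lambda\sum_ik_i\mathbf 1_{E_i}$ everywhere. The expected number of deletions is therefore

$$\int(\lambda F_S-\Lambda_S)\le\lambda\sum_i\Pr[X_i+hZ\notin E_i],\qquad Z\sim\mathcal N(0,I_d).$$

It suffices to bound the i-th probability by η when $X_i$ is crowded. Put $Y=X_i+hZ$ and $v_j=(X_j-X_i)/h$. Then

$$k_j(Y)/k_i(Y)=e^{-\tau_j},\qquad\tau_j=\tfrac12\|v_j\|^2-\langle Z,v_j\rangle.$$

Let $\mathcal C=\{j:\|v_j\|\le\rho\}$ and $G=|\mathcal C|^{-1}\sum_{j\in\mathcal C}(\tau_j)_+$. Jensen's inequality gives $N_S(Y,k_i(Y))\ge|\mathcal C|e^{-G}$.

The function G is ρ-Lipschitz in Z, and $\mathbb EG\le\rho^2/2+\rho/\sqrt{2\pi}\le(\rho^2+\rho)/2$. By Gaussian concentration, $G\le\mathbb EG+\rho\sqrt{2\log(1/\eta)}$ with probability at least 1 − η. On this event $Y\in E_i$.

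**(c)** Keep the notation of (b), and write $w_j=w_j(Y)$. Since $\tau_i=0$, we have $w_j\le e^{-\tau_j}$. Hence

$$\sum_jw_j\tau_j\le\sum_jw_j\log(1/w_j)\le\log n.$$

Put $\gamma=\sqrt{2\log(n/\eta)}$. With probability at least 1 − η, we have $\langle Z,v_j\rangle\le\gamma\|v_j\|$ for all j. Then $V^2=\sum_jw_j\|v_j\|^2$ satisfies $V^2/2-\gamma V\le\gamma^2/2$. It follows that

$$\|m(Y)-X_i\|\le hV\le(1+\sqrt2)\,h\gamma\le4h\sqrt{\log(n/\eta)}.\qquad∎$$

## C Proof of Theorem 4.3

Rescale so that h = 1, and put κ = λN and ℓ = log(1/δ). We take C large and c small. In particular ℓ ≥ L/2.

**The first term.** Let S consist of N records at one point x. The output size has mean at least 0.99κ and second moment at most κ² + κ. By Cauchy–Schwarz, the output is nonempty with probability at least 0.9.

Choose ρ so that all copies lie in $\overline B(x,\rho)$ with probability at least 0.9. Then choose x so far from the origin that the output on the empty dataset meets this ball with probability at most δ. By (1),

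$$0.8\le e^{N\varepsilon}(N+1)\delta\le2e^{N\varepsilon}\sqrt\delta.$$

Hence N ≥ ℓ/(4ε).

**The second term.** We use a fingerprinting argument (Bun et al. (2014); Dwork et al. (2015)), with the replication device of Steinke and Ullman (2016).

Let g = ⌈ℓ/(4ε)⌉, which is at most N by the first part. Split the N records into r = ⌈N/g⌉ nonempty groups of size at most g. Then r ≤ 2N/g ≤ 8Nε/ℓ. Draw independent vectors $\xi_0,\dots,\xi_r\sim\mathcal N(0,I_d/d)$, and place all records of group i at $\xi_0+\xi_i$. Let W be the sum of the output points. We let d → ∞ with all other parameters fixed.

*Step 1: W correlates with $\xi_0$.* With probability tending to one, the Gram matrix of the $\xi_i$ is within o(1) of the identity. Fix such vectors. The data have diameter below 2, so the assumed coupling exists.

For each copy Y of a given record, $a_Y=\langle Y,\xi_0\rangle$ is normal with mean and variance 1 + o(1). The sum of $a_Y$ over all copies has mean (1 + o(1))κ and variance $\mathbb E\sum a_Y^2\le3\kappa$. By Chebyshev's inequality, it is at least 0.9κ with probability at least 0.99.

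By Cauchy–Schwarz, the sum over the missing copies has expected absolute value at most $\sqrt{(\kappa/100)\cdot3\kappa}$. It therefore exceeds 0.7κ with probability at most 1/4.

There are at most 2κ copies with probability at least 1 − 1/κ, and their Gram matrix divided by d tends to the identity in probability. So, with probability at least 0.98, every sum of a subset of the copies has squared norm at most 3κd.

Write $\mathcal E=\{\|W\|^2\le3\kappa d\}$. Averaging over the $\xi_i$, we obtain for large d

$$\Pr\big[\mathcal E,\ \langle W,\xi_0\rangle\ge\kappa/5\big]\ge0.7.\tag{9}$$

*Step 2: a direction that the mechanism cannot see.* Let $\zeta=\xi_0-\sum_{i\ge1}\xi_i$. This vector is jointly Gaussian with the vectors $\xi_0+\xi_i$ and uncorrelated with each of them. It is thus independent of the data and of W. Its covariance is $(r+1)I_d/d$, so

$$\Pr\big[\mathcal E,\ \langle W,\zeta\rangle>\sqrt{6\kappa(r+1)\ell}\,\big]\le\delta.\tag{10}$$

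*Step 3: privacy limits the other directions.* Fix i ≥ 1. If group i is removed, the output is independent of $\xi_i$. The event $\mathcal E\cap\{\langle W,\xi_i\rangle>\sqrt{6\kappa\ell}\}$ then has probability at most δ. Apply (1) conditionally on $\xi_0,\dots,\xi_r$, average, and sum over i. On the full dataset this gives

$$\Pr\big[\mathcal E,\ \max_{i\ge1}\langle W,\xi_i\rangle>\sqrt{6\kappa\ell}\,\big]\le r(g+1)e^{g\varepsilon}\delta\le4e\,\delta^{1/4}.\tag{11}$$

Here we used $r(g+1)\le4N\le4\delta^{-1/2}$ and gε ≤ ℓ/4 + 1.

Since $\xi_0=\zeta+\sum_{i\ge1}\xi_i$, inequalities (9)–(11) show that with positive probability

$$\kappa/5\le\langle W,\xi_0\rangle\le(\sqrt{r+1}+r)\sqrt{6\kappa\ell}\le3r\sqrt{6\kappa\ell}.$$

Therefore $\lambda N\le1350\,r^2\ell\le86400\,N^2\varepsilon^2/\ell$. This gives $N\ge\lambda\ell/(86400\,\varepsilon^2)$. Averaging the two lower bounds on N proves the theorem. ∎

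## D Proof of Theorem 4.4

By a union bound it suffices to treat one mode μ, using a radius r small enough for all modes. Write $B_l=\overline B(\mu,lr)$. Choose r, a, a′ > 0 so that, on $B_4$, the density is β-Hölder, $\min p>p_*$, and

$$-a'I\preceq\nabla^2\log p\preceq-2aI.$$

Assumption 2 implies h → 0. It also gives $nh^{2\beta+d}\ge1$ and $n\varepsilon h^d\ge\sqrt L\,h^{-\beta}$. For large n it follows that

$$t\le p_*nh^d,\qquad nh^{d+2}\ge\lambda nh^{d+2}\ge c\,h^{-2(\beta-1)}.\tag{12}$$

**A concentration bound.** Let H be a fixed finite linear combination of centered Gaussian densities, and let $H_h=h^{-d}H(\cdot/h)$. Let f ≥ 0 satisfy $\int f\le1$ and f ≤ C on $B_{l+1}$. Consider either N i.i.d. points with density f, or a Poisson process with intensity Nf. For each fixed η > 0,

$$\Pr\Big[\Big\|\frac1N\sum_YH_h(\cdot-Y)-H_h*f\Big\|_{C^2(B_l)}>\eta\Big]\le Ch^{-C}\exp(-cNh^{d+4}).\tag{13}$$

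To see this, fix a point of $B_l$. Each derivative of $H_h$ of order at most two is bounded by $Ch^{-d-2}$, and its square has f-integral at most $Ch^{-d-4}$. Bernstein's inequality gives the exponential factor at that point. If there are at most 2N points, all these derivatives of the difference are $Ch^{-d-3}$-Lipschitz. There are more than 2N points with probability at most $e^{-cN}$. A union bound over a net of mesh $ch^{d+3}$ gives (13).

By (12), for N = n and for N = λn, the right side of (13) is at most $C\exp(-ch^{-2(\beta-2)})$ after adjusting the constants.

**The filter is inactive near the mode.** Let $\hat p=F_S/n$. Since $\varphi_h*p\to p$ uniformly on $B_3$, inequality (13) gives an event $\mathcal G_1$ of the required probability on which $p_*\le\hat p\le C$ on $B_3$. This event depends only on the data. On it, for $y\in B_3$,

$$\max_iw_i(y)\le\frac{(2\pi h^2)^{-d/2}}{np_*}\le\frac1t.$$

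Put $f=\Lambda_S/(\lambda n)$. By Theorem 4.2(a), $f=\hat p$ on $B_3$, and $0\le f\le\hat p$ everywhere. Gaussian tails then give

$$\|K_h*f-K_h*\hat p\|_{C^2(B_2)}\le Ce^{-c/h^2}.\tag{14}$$

**Bias and variance.** Let $\bar K_h=K_h*\varphi_h=\sum_{i=1}^qc_i\varphi_{h\sqrt{1+i}}$. It integrates to one, and its moments of orders 1 to 2q − 1 vanish. Since 2q ≥ ⌈β⌉ − 1, Taylor expansion of ∇p and Gaussian tails give

$$\|\nabla(\bar K_h*p)(\mu)\|\le Ch^{\beta-1}.$$

Also $\bar K_h*p\to p$ in $C^2(B_2)$. Now decompose

$$\tilde p=(\tilde p-K_h*f)+(K_h*f-K_h*\hat p)+(K_h*\hat p-\bar K_h*p)+\bar K_h*p.\tag{15}$$

Given the data, the first term is a centered Poisson sum. On $\mathcal G_1$, its gradient at μ has conditional second moment at most $C/(\lambda nh^{d+2})$. The second term is bounded by (14). The third is a centered i.i.d. average, because $K_h*\hat p=n^{-1}\sum_i\bar K_h(\cdot-X_i)$. Its gradient at μ has second moment at most $C/(nh^{d+2})$. With (12), we obtain

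$$\mathbb E\big[\|\nabla\tilde p(\mu)\|^2\mathbf 1_{\mathcal G_1}\big]\le Ch^{2(\beta-1)}.\tag{16}$$

**Convergence of the iteration.** Apply (13) to the third term of (15), and conditionally on the data to the first. For any fixed η > 0, this gives an event $\mathcal G\subseteq\mathcal G_1$ of the required probability on which $\|\tilde p-p\|_{C^2(B_2)}\le\eta$. We may also require that Π meets $B_1$, since on $\mathcal G_1$ this fails with conditional probability at most $e^{-c\lambda n}$.

For small η, on $\mathcal G$ and throughout $B_1$,

$$\tilde p\ge p_*/2,\qquad-2a'I\preceq\nabla^2\log\tilde p\preceq-aI,\qquad\|\nabla\log\tilde p(\mu)\|\le ar.$$

Once $2a'h^2\le1$, the map in (4) is $(1-ah^2)$-Lipschitz on $B_1$ and moves μ by at most $arh^2$. It therefore maps $B_1$ into itself. Its iterates converge from every point of $B_1$ to a unique fixed point $\hat\mu$, and

$$\|\hat\mu-\mu\|\le\frac{\|\nabla\log\tilde p(\mu)\|}{a}\le\frac{2\|\nabla\tilde p(\mu)\|}{ap_*}.$$

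Combining this with (16) and substituting the value of h completes the proof. ∎
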